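# Leave-$p$-out density estimation among arbitrarily many submodels of a regular space: Gaussian comparison and the minimal $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the test set must be for leave-$p$-out cross-validation (Lpo) to resist overfitting in least-squares density estimation. The number of models is unrestricted. We assume that the density is bounded above and away from zero, and that all models lie in one space whose orthonormal basis satisfies $\|\sum_\lambda\varphi_\lambda^2\|_\infty=o(n/\log n)$.

The key result is a central limit theorem with relative error. Take $n$ independent centered isotropic vectors of length at most $b$, with $\log n\le b^2\ll n/\log n$. For every convex function of quadratic growth, the expectation at their normalized sum lies, up to a negligible remainder, between the expectations at $1\pm Cb\sqrt{\log n/n}$ times a standard Gaussian vector. This rate is optimal, and the dimension may be almost $n/\log n$.

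We deduce that the risk of the estimator selected by Lpo lies, up to an explicit remainder, between the risks of two nearby Gaussian selection rules. We also locate the overfitting threshold in $p$ with its exact constant and estimate it from the data. This gives fully data-driven oracle inequalities for collections that are stable under sums or made of subsets of one basis.

**Keywords:** Density estimation, leave-$p$-out, minimal penalty, convex order, high-dimensional central limit theorem, resampling, model averaging.

## 1 Introduction

Celisse (2009) ends his study of Lpo with an open problem. Leave-one-out (Loo) overfits when the collection of models is rich enough, even if it is polynomial, and a larger $p$ corrects this. What is the smallest $p$ that does so? The present paper answers this question for collections of any size, under the assumptions stated in the abstract.

### 1.1 Model selection

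Non-asymptotic model selection rests on a concentration inequality for each model, followed by a union bound (Birgé and Massart, 2001; Massart, 2007). The resulting penalties are sufficient. They need not be necessary, since a union bound ignores the mutual position of the models.

Birgé and Massart (2007) introduced minimal penalties in the Gaussian setting, where they treated small collections and certain large ones. They also proposed to double the minimal penalty, a rule known as the slope heuristics. It was justified in heteroscedastic regression by Arlot and Massart (2009) and in density estimation by Lerasle (2012). These extensions require the collection to be small enough for the estimation errors to concentrate simultaneously around their means. The survey by Arlot (2019) describes the partial state of knowledge for larger collections.

### 1.2 Cross-validation

For projection estimators, Celisse (2009) gives Lpo in closed form and interprets it as a penalized criterion whose penalty increases with $p$. Oracle inequalities with leading constant tending to one are proved by Celisse (2014) and Arlot and Lerasle (2016). They assume a polynomial collection or have a remainder that grows with the logarithm of its size. Maillard (2021) approximates hold-out and incomplete $V$-fold criteria by Gaussian processes, for nested trigonometric models.

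For a rich collection, the relevant quantity is the supremum of an empirical process over a union of subspaces, and it is needed with its exact constant. Symmetrization loses a constant factor. The usual Gaussian approximations are too weak when the ambient dimension $N$ is close to $n$:

- For vectors of length $O(\sqrt N)$, the bound of Bentkus (2003) on convex sets requires $n\gg N^{7/2}$.
- For such vectors, the Wasserstein bounds of Zhai (2018) and Eldan, Mikulincer and Zhai (2020) are of order $N/\sqrt n$, up to logarithms. For a general norm, they give a small relative error only if $n\gg N^2$.
- The results of Chernozhukov, Chetverikov and Kato (2013) restrict the number of linear forms in the maximum.

### 1.3 Main contributions

Theorem 3.1 compares a sum of bounded independent vectors with its Gaussian limit through all convex functions of quadratic growth. For vectors of length $O(\sqrt N)$, it shows that *every* norm has asymptotically the same expectation under both laws as soon as $n\gg N\log n$. This condition cannot be weakened. I have not seen such a statement in the literature.

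For densities bounded above and below, and for submodels of a regular space, three consequences follow.

1. For every collection and every $p$, the risk of Lpo is bracketed, up to an explicit remainder, by risks of Gaussian penalized least squares (Theorem 4.1).
2. Overfitting stops when $1+n/(n-p)$ crosses an explicit Gaussian constant $\kappa^*$ of the collection and the density (Theorem 4.2).
3. Resampling estimates $\kappa^*$ with vanishing relative error. Under a structural condition on the collection, the resulting $p$ gives an oracle inequality (Theorem 5.1). For subsets of one basis, averaging the models with twice the critical penalty gives explicit constants (Theorem 5.2).

Section 2 sets the framework and Section 3 states the comparison theorem. Sections 4 and 5 apply it to Lpo. Section 6 discusses the limits of the results, and Section 7 contains the proofs.

## 2 Leave-$p$-out cross-validation

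### 2.1 Statistical framework

Let $X_1,\dots,X_n$, with $n\ge2$, be independent with law $P$ and density $s$ on $[0,1]$. Write $P_n$ for the empirical measure and $\gamma(t,x)=\|t\|^2-2t(x)$ for the contrast.

Let $1,\varphi_1,\dots,\varphi_N$ be bounded orthonormal functions. Their span is $S_*$, and $s_*$ is the projection of $s$ on it. A *collection* is a finite family $(S_m)_{m\in\mathcal M}$ of subspaces of $S_*$. Each $S_m$ contains the constants and has dimension $D_m+1\ge2$. The projection of $s$ on $S_m$ is $s_m$, and $\hat s_m$ is the minimizer of $P_n\gamma$ over $S_m$. All these objects may depend on $n$.

Set $\Phi=(\varphi_1,\dots,\varphi_N)$ and
$$\theta=\sqrt n\,P\Phi,\qquad Y=\sqrt n\,P_n\Phi,\qquad Z=Y-\theta .$$
Let $\Sigma$ be the covariance matrix of $\Phi(X_1)$, let $\hat\Sigma$ be its unbiased estimator, and let $G\sim\mathcal N(0,\Sigma)$.

Model $m$ corresponds to a subspace $E_m\subset\mathbb R^N$ of dimension $D_m$, with orthogonal projector $\Pi_m$. Thus
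$$n\|\hat s_m-s_*\|^2=\|\Pi_mY-\theta\|^2,\qquad n\|\hat s_m-s_m\|^2=\|\Pi_mZ\|^2 .$$
Put $V_m=\operatorname{tr}(\Pi_m\Sigma)$ and $\hat V_m=\operatorname{tr}(\Pi_m\hat\Sigma)$. The risk of $\hat s_m$ is $\|s-s_m\|^2+V_m/n$.

The size of the collection is measured by
$$h=\max_{D\ge1}\frac1D\log\operatorname{Card}\{m:\ D_m=D\},$$
where the maximum runs over the dimensions that occur.

### 2.2 The Lpo penalty

The Lpo score $\hat R_p(m)$ is the test contrast averaged over all splits into $n-p$ training points and $p$ test points. After rearrangement, Proposition 3.1 of Celisse (2009) reads
$$\hat R_p(m)=P_n\gamma(\hat s_m)+\mathrm{pen}_p(m)=-1+\frac{\kappa_p\hat V_m-\|\Pi_mY\|^2}{n},\tag{1}$$
where
$$\mathrm{pen}_p(m)=\frac{\kappa_p\hat V_m}{n},\qquad \kappa_p=1+\frac n{n-p}\in(2,n+1].$$
Let $\hat m=\hat m(p)$ minimize (1). Ties are broken by any measurable rule.

### 2.3 Assumptions

Set
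$$\Psi=\Big\|\sum_{\lambda=1}^N\varphi_\lambda^2\Big\|_\infty\vee\log n,\qquad \varepsilon=\sqrt{\frac{\Psi\log n}{n}} .$$
The following two assumptions are in force in all statements about density estimation.

**(Bd)** $\;0<a\le s\le B<\infty$.

**(Reg\*)** $\;\varepsilon\le\varepsilon_0$.

Here $\varepsilon_0>0$ and the constants denoted by $C$ depend only on $a$, $B$ and, when it appears, a parameter $\eta\in(0,1)$. *They never depend on the collection.*

Condition (Reg) of Celisse (2009) bounds the same supremum norm by a multiple of $n/(\log n)^2$, model by model. If it is imposed on $S_*$, then $\varepsilon\to0$. Histograms on a regular grid, piecewise polynomials of fixed degree on such a grid, and the first $N$ Haar or trigonometric functions all give $\Psi=O(N\vee\log n)$. For these spaces, $N=o(n/\log n)$ suffices.

Two further conditions are used only where stated.

**(Sum)** For all $m,m'$, some $m''$ satisfies $S_m+S_{m'}\subset S_{m''}$ and $D_{m''}\le D_m+D_{m'}$.

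**(Bas)** Each $S_m$ is spanned by $1$ and a subset of $\{\varphi_1,\dots,\varphi_N\}$.

Under (Bas), $m$ is identified with its set of indices, and $z_m$ denotes the restriction of a vector $z$ to $m$. Histograms or piecewise polynomials on all interval partitions of a grid satisfy (Sum). Histograms on all dyadic trees of a given maximal depth satisfy both conditions.

## 3 Gaussian comparison

Throughout, $\xi$ denotes a standard Gaussian vector of $\mathbb R^N$.

**Theorem 3.1.** *For each $k\ge1$ there are $C_k,c_k>0$ with the following property. Let $W_1,\dots,W_n$ be independent centered vectors of $\mathbb R^N$ with identity covariance. Assume that $\|W_i\|\le b$, that $b^2\ge\log n$, and that*
$$\beta:=b\sqrt{\frac{\log n}n}\le c_k .$$
*Then every convex $f:\mathbb R^N\to\mathbb R$ with $|f(y)|\le A(1+\|y\|^2)$ satisfies*
$$\mathbb Ef\big((1-C_k\beta)\xi\big)-\frac A{n^k}\ \le\ \mathbb Ef\Big(\frac1{\sqrt n}\sum_{i=1}^nW_i\Big)\ \le\ \mathbb Ef\big((1+C_k\beta)\xi\big)+\frac A{n^k}.$$

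No smoothness of $f$ is needed. If $f$ is a supremum of linear forms, their number plays no role.

**Remark 1 (optimality).** Throw $n\sim cN\log N$ balls uniformly into $N+1$ boxes, and let $W_i$ be the standardized vector of indicators of the $i$th ball. Then $b^2=N$ and $\beta\to c^{-1/2}$. Take for $f$ the largest absolute standardized count, so that $\mathbb Ef(\xi)\sim\sqrt{2\log N}$.

The largest count is $(d_c+o_P(1))\log N$, where $d_c>c$ solves $d\log(d/c)-d+c=1$ (Raab and Steger, 1998). The ratio of the two expectations is therefore asymptotically at least $(d_c-c)/\sqrt{2c}$. This number exceeds one for every $c$, and it equals $1+(1+o(1))/(3\sqrt{2c})$ as $c\to\infty$. Hence $\beta\to0$ is necessary in general, and the order $\beta$ cannot be improved.

Return now to density estimation. Let $g_1,\dots,g_n$ be standard Gaussian variables independent of the data, and set
$$\hat G=\frac1{\sqrt{n-1}}\sum_{i=1}^ng_i\big(\Phi(X_i)-P_n\Phi\big).$$
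Given the data, $\hat G\sim\mathcal N(0,\hat\Sigma)$. We write $\mathbb E_g$ for the conditional expectation.

**Corollary 3.2.** *There is $\delta=C\varepsilon$ such that the following hold.*

*(i) For every convex $f$ with $|f(z)|\le A(1+\|z\|^2)$,*
$$\mathbb Ef((1-\delta)G)-CAn^{-5}\le\mathbb Ef(Z)\le\mathbb Ef((1+\delta)G)+CAn^{-5}.$$

*(ii) The event $\Omega=\{(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma\}$ has probability at least $1-n^{-5}$.*

*(iii) For every nonzero seminorm $f$ and $j\in\{1,2\}$,*
$$\left|\frac{\mathbb Ef(Z)^j}{\mathbb Ef(G)^j}-1\right|\le C\varepsilon,\qquad\text{and on }\Omega,\qquad\left|\frac{\mathbb E_gf(\hat G)^j}{\mathbb Ef(G)^j}-1\right|\le C\varepsilon .$$

Resampling therefore estimates $\mathbb E\sup_{t\in\mathcal F}|(P_n-P)t|$ within a factor $1+O(\varepsilon)$, simultaneously for all bounded classes $\mathcal F\subset S_*$.

## 4 Model selection

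### 4.1 The risk of Lpo

Consider the Gaussian observation $y=\theta+\sigma G$. Let $\tilde m$ minimize $\|y-\Pi_my\|^2+\kappa V_m$, and put $\tilde\theta=\Pi_{\tilde m}y$. Define
$$\mathcal R(\sigma,\kappa)=\mathbb E\|\tilde\theta-\theta\|^2,\qquad \mathcal Q(\sigma,\kappa)=\mathbb E\big[2\sigma\langle G,\tilde\theta-\theta\rangle+\kappa V_{\tilde m}\big].$$
The first quantity is the risk of the Gaussian rule. The second is the sum of the expected ideal and actual penalties of the model that it selects.

**Theorem 4.1.** *With $\delta$ as in Corollary 3.2, set*
$$\sigma_\pm=\frac{1+\delta}{1\mp\sqrt\delta},\qquad\kappa_\pm=\frac{1-\delta}{1\mp\sqrt\delta}\,\kappa_p ,$$
*and let $\mathcal R_\pm,\mathcal Q_\pm$ be the values of $\mathcal R,\mathcal Q$ at $(\sigma_\pm,\kappa_\pm)$. For every collection and every $1\le p\le n-1$,*
$$\mathcal R_--3\sqrt\delta\,\mathcal Q_--\frac1n\ \le\ n\,\mathbb E\|\hat s_{\hat m}-s_*\|^2\ \le\ \mathcal R_++3\sqrt\delta\,\mathcal Q_++\frac1n .$$
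*Moreover, $0\le\mathcal Q_\pm\le C\kappa_p(1+h)\mathcal R_\pm$.*

The full risk is obtained by adding $\|s-s_*\|^2$, which does not depend on the procedure.

**Remark 2.** If $\sqrt\varepsilon\,\kappa_p(1+h)\to0$, the bounds become $(1\pm o(1))\mathcal R_\pm\pm1/n$. This covers all partitions of a grid and all subsets of the bases in Section 2.3, when $N\le n^{1-c}$ for some $c>0$ and $n/(n-p)$ is at most a power of $\log n$. No smoothness of $s$ is required. The two bounds need not be close at a point where the Gaussian risk itself changes abruptly.

### 4.2 The minimal $p$

Fix a tolerance $d\ge1$, to be read as a number of parameters. We say that Lpo *overfits* on the event
$$\mathcal O_p=\Big\{\exists m\in\mathcal M:\ \|\hat s_m-s_m\|^2>\mathrm{pen}_p(m)\vee\frac{\kappa_pd}n\Big\}.$$
On this event, some model fits an amount of noise that exceeds both its penalty and the tolerance. For the uniform density, $\mathcal O_p$ is exactly the event that an estimator with loss above $\kappa_pd/n$ has a better Lpo score than the true, constant model.

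Define
$$\kappa^*=1\vee\mathbb E\max_{m\in\mathcal M}\frac{\|\Pi_mG\|^2}{V_m\vee d}.\tag{2}$$

**Theorem 4.2.** *Let $\tau=\varepsilon+1/(d\kappa^*)$. The following hold for every collection.*

*(i) If $\kappa_p\ge(1+\eta)\kappa^*$, then $\mathbb P(\mathcal O_p)\le C\tau$.*

*(ii) If $\kappa_p\le(1-\eta)\kappa^*$, then $\mathbb P(\mathcal O_p)\ge1-C\tau$.*

*(iii) In case (ii), assume also that (Bas) holds and that $\mathcal M$ is closed under unions. Put $r_p=\min_m\{\|s-s_m\|^2+\kappa_pV_m/n\}$. Then*
$$\mathbb P\Big(\|\hat s_{\hat m}-s\|^2\ge\frac{\eta\,\kappa_pd}{16\,n}\Big)\ge1-C\tau-C\,\frac{nr_p}{\kappa_pd}.$$

Suppose that $\varepsilon\to0$ and $d\kappa^*\to\infty$. If $\kappa^*$ stays below $2$ by a fixed margin, then Loo does not overfit. If $\kappa^*>2$, the transition takes place at the training size
$$n-p^*=\frac n{\kappa^*-1}.$$
Part (iii) shows that the failure below $p^*$ reaches the selected estimator: when $\kappa_pd\gg nr_p$, its loss is far above the oracle risk.

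The threshold is not a function of the size alone. For uniform $s$ and $d=1$, a family of $M$ lines in one plane has $\kappa^*\le2$, whereas $M$ orthogonal lines give $\kappa^*\sim2\log M$. For large collections of subsets of one basis, however, size is decisive.

**Proposition 4.3.** *Every collection satisfies $\kappa^*\le(2+\eta)(B/a)h+C$. If (Bas) holds, $s$ is uniform and $d=1$, then*
$$(2-\eta)h-C\le\kappa^*\le(2+\eta)h+C .$$

The lower bound comes from an inequality of Barvinok and Samorodnitsky (2007).

**Example (polynomial collections).** In the second setting of the proposition, suppose that there are $\lfloor D^\alpha\rfloor$ models of each dimension $D$, up to a maximal dimension of at least $3$. As $\alpha\to\infty$, one has $h\sim\alpha(\log3)/3$, and hence
$$n-p^*\sim\frac{3n}{2\alpha\log3}.$$
This holds however the models overlap. In particular, Loo overfits with probability close to one when the degree $\alpha$ is large and $\varepsilon$ is small, in agreement with the observation reported by Celisse (2009).

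## 5 Adaptivity to the collection

The constant (2) depends on $s$ only through $\Sigma$. Its resampling estimate is
$$\hat\kappa=1\vee\mathbb E_g\max_{m\in\mathcal M}\frac{\|\Pi_m\hat G\|^2}{\hat V_m\vee d}.$$
By Corollary 3.2, for all collections and all $d$ simultaneously,
$$|\hat\kappa/\kappa^*-1|\le C\varepsilon\quad\text{on }\Omega .\tag{3}$$
For $c\in[1,4]$, let $\hat p(c)$ be the smallest $p$ with $\kappa_p\ge c\hat\kappa$. If there is none, set $\hat p(c)=n-1$. This choice requires no knowledge of $a$, $B$ or $h$.

### 5.1 Selection

**Theorem 5.1.** *Assume (Sum) or (Bas). If $\kappa_p\ge(1+\eta)\kappa^*$, then*
$$\mathbb E\|\hat s_{\hat m(p)}-s\|^2\le C\min_{m\in\mathcal M}\Big\{\|s-s_m\|^2+\frac{\kappa_p(V_m+d)}n\Big\}.$$
*For $p=\hat p(1+\eta)$, the same inequality holds with $\kappa^*$ in place of $\kappa_p$ on the right.*

The oracle inequality thus holds just above the threshold of Theorem 4.2. For dyadic trees, $h\le\log4$, so $\kappa^*$ is bounded and the choice $d=1$ loses no logarithmic factor.

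### 5.2 Averaging

The constant in Theorem 5.1 can be replaced by explicit ones if the estimators are averaged. Let $\hat\alpha$ minimize
$$P_n\gamma\Big(\sum_m\alpha_m\hat s_m\Big)+\sum_m\alpha_m\,\mathrm{pen}_p(m)$$
over the probability vectors on $\mathcal M$, and set $\tilde s_p=\sum_m\hat\alpha_m\hat s_m$. This is the averaging criterion of Hansen (2007), with the Lpo penalty in place of Mallows' penalty.

**Theorem 5.2.** *Assume (Bas) and take $p=\hat p(2+2\eta)$. Then*
$$\sqrt{\mathbb E\|\tilde s_p-s\|^2}\le\min_{m\in\mathcal M}\left\{\sqrt{\|s-s_m\|^2+\frac{(1+2\eta)\kappa^*(V_m+d)+C}n}+\sqrt{\frac{V_m}n}\right\}.$$

Suppose that $\kappa^*\to\infty$ and that the model minimizing $\|s-s_m\|^2+\kappa^*V_m/n$ has $V_m\gg d$. The risk is then at most $1+2\eta+o(1)$ times the oracle risk for a sample of size $n-p^*$. In this sense, not knowing the model costs at most the $p^*$ observations that must be left out to prevent overfitting. The penalty that achieves this is twice the critical one, as in the slope heuristics.

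## 6 Conclusion

### 6.1 Summary of main contributions

Under (Bd) and (Reg\*), convex functionals of the empirical process behave like their Gaussian counterparts, up to a relative change $O(\varepsilon)$ in the noise level. This replaces the union bound in the analysis of Lpo. It gives the minimal $p$ for any collection of submodels of $S_*$, together with a consistent estimate of the critical penalty.

### 6.2 Discussion

Condition (Reg\*) bears on a space containing all the models, so it is stronger than a condition on each model. For example, the regular histograms with at most $D$ bins are covered when $D^2\log n=o(n)$. Densities that vanish or are unbounded are not covered.

The results concern first-order terms. They say nothing about the second-order benefit of overpenalizing a small collection. Finally, $\hat p$ is shown to satisfy oracle inequalities, but it is not shown to minimize the risk over $p$.

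## 7 Proofs

### 7.1 Theorem 3.1

#### 7.1.1 Outline of the strategy

We replace the summands one at a time, following Lindeberg, and use the Gaussian part already introduced as a smoother, as in Bolthausen (1982).

The second derivatives of a smoothed convex function are Gaussian averages of *nonnegative* functions. A small shift therefore changes them only by a factor close to one. This is a Harnack inequality in the spirit of Wang (1997). A related stability property of the soft maximum is used by Chernozhukov, Chetverikov and Kato (2013).

The Taylor remainder is then a small fraction of the second-order term. We absorb it by slightly changing the variance of the Gaussian summand.

#### 7.1.2 One replacement

Write $T_tf(y)=\mathbb Ef(y+\sqrt t\,\xi)$ and set
$$K=\sqrt{8(k+7)},\qquad t_0=(48K^2\beta)^2,\qquad e(t)=\frac{12K^2\beta}{\sqrt t}.$$
Then $e(t)\le1/4$ for $t\ge t_0$. Since $\beta\ge(\log n)/\sqrt n$, a small $c_k$ forces $n$ to be large and gives $1/n\le t_0\le1/16$. Also $N=\mathbb E\|W_1\|^2\le b^2\le n$. In this subsection, $C$ denotes absolute constants.

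**Lemma 7.1.** *Let $U$ be one of the $W_i$ or a standard Gaussian vector. Let $t\in[t_0,3]$ and $v\in[0,2/n]$, and put $J(y)=\frac12\operatorname{tr}\nabla^2T_tf(y)\ge0$. Then*
$$\big|\mathbb E\,T_tf(y+\sqrt v\,U)-T_tf(y)-vJ(y)\big|\le e(t)\,vJ(y)+A(1+\|y\|^2)\,n^{-k-3}.$$

*Proof.* For a unit vector $u$,
$$u^\top\nabla^2T_rf(y)\,u=r^{-1}\,\mathbb E\big[f(y+\sqrt r\,\xi)(\langle\xi,u\rangle^2-1)\big].$$
Since $T_rf$ is convex, it follows that
$$0\preceq\nabla^2T_rf(y)\preceq CAn^2(1+\|y\|^2)\,I\qquad\text{for }r\in[t_0/2,3].\tag{4}$$

Set $H_u(y)=u^\top\nabla^2T_tf(y)\,u$ for $u\in\mathbb R^N$. The vector $U$ is centered and isotropic, so Taylor's formula gives
$$\mathbb E\,T_tf(y+\sqrt v\,U)-T_tf(y)-vJ(y)=v\int_0^1(1-r)\,\mathbb E\big[H_U(y+r\sqrt v\,U)-H_U(y)\big]\,dr.\tag{5}$$

Fix $u$ with $\|u\|\le2Kb$ and put $z=r\sqrt v\,u$. Let $q=u^\top(\nabla^2T_{t/2}f)\,u$. This function is nonnegative and $H_u=T_{t/2}q$. A shift of the Gaussian variable gives
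$$H_u(y+z)-H_u(y)=\mathbb E\Big[q\big(y+\sqrt{t/2}\,\xi\big)\big(\exp(\rho g-\rho^2/2)-1\big)\Big],$$
where $\rho=\|z\|\sqrt{2/t}$ and $g$ is the coordinate of $\xi$ along $z$.

Let $L=K\sqrt{\log n}$. We have $\rho\le4Kb/\sqrt{nt}$, so $\rho L\le e(t)/3\le1/12$. On $\{|g|\le L\}$, therefore,
$$|\exp(\rho g-\rho^2/2)-1|\le3\rho L\le e(t).$$
Because $q\ge0$, this event contributes at most $e(t)H_u(y)$ in absolute value.

The event $\{|g|>L\}$ has probability at most $2n^{-K^2/2}$. By (4), the $L^2$ norm of $q(y+\sqrt{t/2}\,\xi)$ is at most $CAn^3\|u\|^2(1+\|y\|^2)$. Hölder's inequality with exponents $2,4,4$ then yields
$$|H_u(y+z)-H_u(y)|\le e(t)H_u(y)+CAn^{3-K^2/8}\|u\|^2(1+\|y\|^2).\tag{6}$$

The event $\{\|U\|>2Kb\}$ can occur only if $U$ is Gaussian. Its probability is at most $n^{-K^2/2}$, because $2Kb\ge\sqrt N+L$. By (4) and the Cauchy–Schwarz inequality, its contribution to (5) is at most $CAn^{3-K^2/4}(1+\|y\|^2)$.

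Insert (6) into (5), and use $\mathbb EH_U(y)=2J(y)$ and $v\,\mathbb E\|U\|^2\le2$. The total is at most
$$e(t)\,vJ(y)+CAn^{-k-4}(1+\|y\|^2),$$
which proves the lemma since $n$ is large. □

#### 7.1.3 Proof of Theorem 3.1

Put $v_\pm(t)=(1\pm3e(t))/n$, which lies in $[1/(4n),2/n]$ for $t\ge t_0$. For $0\le e\le1/4$,
$$(1+e)(1-3e)\le1-e,\qquad1+e\le(1-e)(1+3e).$$
Apply Lemma 7.1 to $W_i$ with $v=1/n$, and to a Gaussian vector with $v=v_\pm(t)$. With $R(y)=2A(1+\|y\|^2)n^{-k-3}$, we obtain
$$T_{t+v_-(t)}f(y)-R(y)\le\mathbb E\,T_tf\Big(y+\frac{W_i}{\sqrt n}\Big)\le T_{t+v_+(t)}f(y)+R(y).\tag{7}$$

Define $t_0^\pm=t_0$ and $t_{j+1}^\pm=t_j^\pm+v_\pm(t_j^\pm)$. For $j\le n$, we have $(j+1)/(4n)\le t_j^\pm\le3$. Hence
$$|t_n^\pm-1|\le t_0+\frac3n\sum_{j=0}^{n-1}e(t_j^\pm)\le t_0+144K^2\beta.\tag{8}$$

Let $Z_j=n^{-1/2}(W_1+\dots+W_j)$, so that $\mathbb E\|Z_j\|^2\le n$. Apply (7) with $t=t_j^\pm$, $y=Z_{n-j-1}$ and $i=n-j$, successively for $j=0,\dots,n-1$. This gives
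$$\mathbb Ef\big(\sqrt{t_n^-}\,\xi\big)-4An^{-k-1}\le\mathbb Ef\big(Z_n+\sqrt{t_0}\,\xi\big)\le\mathbb Ef\big(\sqrt{t_n^+}\,\xi\big)+4An^{-k-1}.\tag{9}$$

The function $\sigma\mapsto\mathbb Ef(\sigma\xi)$ is even and convex, hence nondecreasing on $[0,\infty)$. By Jensen's inequality, $\mathbb Ef(Z_n)$ is at most the middle term of (9). Together with (8), this proves the upper bound.

For the lower bound, set
$$\lambda=1-\sqrt{t_0/t_n^-}\ge\tfrac12,\qquad\sigma=\lambda\sqrt{t_n^-}.$$
Then $\lambda(Z_n+\sqrt{t_0}\,\xi)=\lambda Z_n+(1-\lambda)\sigma\xi$. Apply (9) to $f(\lambda\,\cdot)$ and use convexity:
$$\mathbb Ef(\sigma\xi)-4An^{-k-1}\le\lambda\,\mathbb Ef(Z_n)+(1-\lambda)\,\mathbb Ef(\sigma\xi).$$
Thus $\mathbb Ef(Z_n)\ge\mathbb Ef(\sigma\xi)-8An^{-k-1}$. Finally, $\sigma=\sqrt{t_n^-}-\sqrt{t_0}\ge1-C_k\beta$ by (8). □

### 7.2 Proof of Corollary 3.2

For $t=\langle u,\Phi\rangle$, we have $u^\top\Sigma u=\min_c\int(t-c)^2s$. Since $\int(t-c)^2=\|u\|^2+c^2$, assumption (Bd) gives
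$$aI\preceq\Sigma\preceq BI,\qquad aD_m\le V_m\le BD_m .$$
The vectors $W_i=\Sigma^{-1/2}(\Phi(X_i)-P\Phi)$ satisfy the assumptions of Theorem 3.1 with $b=2\sqrt{\Psi/a}$. Applying it to $f\circ\Sigma^{1/2}$ with $k=5$ proves (i).

The vectors $W_i'=(1,W_i)$ have identity second moment. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives, for $0<u\le1$,
$$\mathbb P\Big(\Big\|\frac1n\sum_iW_i'W_i'^\top-I\Big\|_{\mathrm{op}}>u\Big)\le2(N+1)\exp\Big(-\frac{nu^2}{3(1+b^2)}\Big).$$
For $u=C\varepsilon$, this is at most $n^{-5}$. Outside this event, both $\|\bar W\|$ and $\|n^{-1}\sum_iW_iW_i^\top-I\|_{\mathrm{op}}$ are at most $u$. Part (ii) follows from the identity
$$\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}=\frac n{n-1}\Big(\frac1n\sum_iW_iW_i^\top-\bar W\bar W^\top\Big).$$

For a seminorm $f$, let $A=\sup_{\|z\|=1}f(z)$. Some unit vector $u$ satisfies $f(z)\ge A|\langle u,z\rangle|$ for all $z$, so $A^j\le C\,\mathbb Ef(G)^j$. Applying (i) to the convex function $f^j$ proves the first half of (iii).

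The second half follows from (ii). Indeed, by Jensen's inequality, the expectation of a convex function of a centered Gaussian vector increases with the covariance. □

We shall also use the deterministic bounds
$$N\le\Psi\le n,\qquad\|\theta\|^2\le Bn,\qquad\|Y\|^2\vee\|Z\|^2\le4n^2,\qquad\hat V_m\le2n.\tag{10}$$

### 7.3 Proof of Theorem 4.1

For $u\in[1/2,2]$ and a penalty $\pi=(\pi_m)$, define
$$F(z,u,\pi)=\max_{m\in\mathcal M}\ \max_{v\in E_m}\big\{2\langle z,v-\theta\rangle-u\|v-\theta\|^2-\pi_m\big\}.$$
This function is convex in $z$ and nonincreasing in $\pi$. With $y=\theta+z/u$, the expression in braces equals $\|z\|^2/u-u\|v-y\|^2-\pi_m$. The maximizer is therefore the penalized least-squares estimator for the observation $y$ and the penalty $\pi/u$. In particular, Lpo attains $F(Z,1,\kappa_p\hat V)$.

*Step 1: the size of $\mathcal Q$.* Let $O=2\sigma\,\mathbb E\langle G,\tilde\theta-\theta\rangle$. For a fixed $m$, compare the maximizer of $F(\sigma G,1,\kappa V)$ with the pair $(m,\Pi_my)$ and take expectations:
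$$O-\mathcal R-\kappa\,\mathbb EV_{\tilde m}\ge\sigma^2V_m-\|\theta-\Pi_m\theta\|^2-\kappa V_m .$$
Average over $m$ with respect to the law of $\tilde m$. Since $\|\theta-\Pi_{\tilde m}\theta\|\le\|\theta-\tilde\theta\|$, we get
$$O\ge\sigma^2\,\mathbb EV_{\tilde m}\ge0.\tag{11}$$
Compare the nonnegativity of excess optimism in Tibshirani and Rosset (2019).

Let $\chi_m$ be the norm of the projection of $G$ on $E_m+\mathbb R\theta$. Then $\mathbb E\exp(\chi_m^2/4B)\le2^{(D_m+1)/2}\le e^{D_m}$. By Jensen's inequality,
$$\mathbb E\max_m\Big\{\frac{\chi_m^2}{4B}-(h+2)D_m\Big\}\le\log\sum_{D\ge1}e^{-D}\le0 .$$
Hence $\mathbb E\chi_{\tilde m}^2\le4(B/a)(h+2)\,\mathbb EV_{\tilde m}$. The Cauchy–Schwarz inequality and (11) give
$$O^2\le4\sigma^2\,\mathcal R\;\mathbb E\chi_{\tilde m}^2\le16(B/a)(h+2)\,\mathcal R\,O .$$
Since $\mathcal Q\le(1+\kappa/\sigma^2)O$ by (11), the last assertion of the theorem follows.

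*Step 2: comparison of the maxima.* Put
$$F^+(u)=F\big((1+\delta)G,u,(1-\delta)\kappa_pV\big),\qquad F^-(u)=F\big((1-\delta)G,u,(1+\delta)\kappa_pV\big).$$
By (10), the functions $z\mapsto F(z,u,(1\pm\delta)\kappa_pV)$ satisfy the growth condition with $A=Cn^2$. Their values at $Z$, and $F(Z,u,\kappa_p\hat V)$, are bounded in absolute value by $Cn^2$. Parts (i) and (ii) of Corollary 3.2 thus give
$$\mathbb EF^-(u)-Cn^{-3}\le\mathbb EF(Z,u,\kappa_p\hat V)\le\mathbb EF^+(u)+Cn^{-3}.\tag{12}$$

*Step 3: from the maxima to the loss.* Let $\ell=\|\Pi_{\hat m}Y-\theta\|^2$. Using the Lpo solution as a candidate at $u$,
$$(1-u)\ell\le F(Z,u,\kappa_p\hat V)-F(Z,1,\kappa_p\hat V).$$
Let $(\tilde m,\tilde\theta)$ attain $F^+(u)$. Using it as a candidate in $F^-(1)$,
$$F^+(u)-F^-(1)\le(1-u)\|\tilde\theta-\theta\|^2+2\delta\big(2\langle G,\tilde\theta-\theta\rangle+\kappa_pV_{\tilde m}\big).$$
For $u=1\mp\sqrt\delta$, the pair $(\tilde m,\tilde\theta)$ is the Gaussian rule with parameters $(\sigma_\pm,\kappa_\pm)$. For small $\varepsilon_0$, both $\sigma_\pm$ and $\kappa_\pm/\kappa_p$ exceed $2/3$. By (11) and (12),
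$$\pm\sqrt\delta\;\mathbb E\ell\le\pm\sqrt\delta\,\mathcal R_\pm+3\delta\,\mathcal Q_\pm+Cn^{-3}.$$
Dividing by $\sqrt\delta$ completes the proof. □

### 7.4 Proof of Theorem 4.2

Consider the seminorm
$$f(z)=\max_m\frac{\|\Pi_mz\|}{\sqrt{V_m\vee d}},$$
and put $\omega^2=\mathbb Ef(G)^2$, so that $\kappa^*=1\vee\omega^2$.

The function $f\circ\Sigma^{1/2}$ is $\sqrt{B/d}$-Lipschitz. By the Gaussian Poincaré inequality,
$$\omega\,\mathbb Ef(G)\ge(\mathbb Ef(G))^2\ge\omega^2-B/d .$$
Corollary 3.2(iii), with $j=1$ and $j=2$, now gives
$$\mathbb E(f(Z)-\omega)^2\le C\varepsilon\,\omega^2+2B/d\le C\tau\kappa^*.\tag{13}$$

Let $\hat K=\max_m\|\Pi_mZ\|^2/(\hat V_m\vee d)$. Then $\mathcal O_p=\{\hat K>\kappa_p\}$, and on $\Omega$ we have $\hat K=(1+O(\varepsilon))f(Z)^2$. Chebyshev's inequality and (13) prove (i).

In case (ii), $\kappa^*>2$, so $\kappa^*=\omega^2$. The same argument shows that
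$$\mathbb P\big((1-\eta/2)\hat K\ge\kappa_p\big)\ge1-C\tau,\tag{14}$$
which proves (ii).

For (iii), let $m_0$ attain $r_p$ and set
$$\rho=\|\theta-\theta_{m_0}\|^2+\|Z_{m_0}\|^2+\kappa_p\hat V_{m_0},\qquad\Gamma(m)=n\big(\hat R_p(m_0)-\hat R_p(m)\big).$$
Note that $\mathbb E\rho\le2nr_p$.

On the event in (14), some $m$ satisfies $(1-\eta/2)\|Z_m\|^2\ge\kappa_p(\hat V_m\vee d)$. Also $\|Y_{m\setminus m_0}-Z_m\|^2\le\rho$. Therefore
$$\Gamma(m\cup m_0)\ge\|Y_{m\setminus m_0}\|^2-\kappa_p\hat V_m\ge\Big(1-\frac\eta4\Big)\|Z_m\|^2-\frac{4\rho}\eta-\kappa_p\hat V_m\ge\frac{\eta\kappa_pd}4-\frac{4\rho}\eta .$$
On the other hand,
$$\Gamma(m\cup m_0)\le\Gamma(\hat m)\le\|Y_{\hat m\setminus m_0}\|^2+\kappa_p\hat V_{m_0}\le2\|Z_{\hat m}\|^2+2\rho .$$
It follows that
$$n\|\hat s_{\hat m}-s\|^2\ge\|Z_{\hat m}\|^2\ge\frac{\eta\kappa_pd}8-\frac{4\rho}\eta .$$
Markov's inequality for $\rho$ concludes the proof. □

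### 7.5 Proof of Proposition 4.3

Let $\zeta=\eta/2$. We have $\mathbb E\exp\{\|\Pi_mG\|^2/(2(1+\zeta)B)\}\le e^{CD_m}$. A union bound gives, for $t\ge0$,
$$\mathbb P\Big(\max_m\frac{\|\Pi_mG\|^2}{D_m}>2(1+\zeta)B\,(h+C+1+t)\Big)\le\sum_{D\ge1}e^{-(1+t)D}\le e^{-t}.$$
Integrating and using $V_m\ge aD_m$ proves the upper bounds, with $a=B=1$ in the uniform case.

Theorem 3.1(1) of Barvinok and Samorodnitsky (2007) states that every nonempty family $\mathcal F$ of subsets of $\{1,\dots,N\}$ satisfies
$$\log\operatorname{Card}\mathcal F\le\mathbb E\max_{m\in\mathcal F}\sum_{\lambda\in m}L_\lambda,$$
where the $L_\lambda$ are independent standard logistic variables.

For $t\ge0$, we have $\mathbb P(L_\lambda>t)\le e^{-t}$ and $\mathbb P((1+\zeta)\xi_\lambda^2/2>t)\ge e^{-t-C}$. The variables can thus be coupled so that $L_\lambda\le(1+\zeta)\xi_\lambda^2/2+C$.

For uniform $s$, $G$ is standard and $V_m=D_m$. Taking for $\mathcal F$ the models of a dimension that attains $h$, we obtain $h\le(1+\zeta)\kappa^*/2+C$. This gives the lower bound. □

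### 7.6 Theorems 5.1 and 5.2

#### 7.6.1 Preliminaries

Set $\zeta=\eta/6$ and
$$\Delta(z)=\max_m\big(\|\Pi_mz\|^2-(1+\zeta)\kappa^*(V_m\vee d)\big)_+ .$$

**Lemma 7.2.** $\mathbb E\Delta(Z)\le C$.

*Proof.* The function $\Delta$ is convex and $0\le\Delta(z)\le\|z\|^2$. Put $\nu=\zeta/8$. For small $\varepsilon_0$, we have $(1+\zeta)/(1+\delta)^2\ge1+4\nu$. By Corollary 3.2(i), it therefore suffices to bound
$$\mathbb E\max_m\big(\|\Pi_mG\|^2-(1+4\nu)\kappa^*(V_m\vee d)\big)_+ .$$

Let $u_j=(1+\nu)^j$ for $j\ge0$. Let $M_j$ be the maximum of $\|\Pi_mG\|$ over the models with $u_j\le V_m\vee d<u_{j+1}$, ignoring empty groups. By (2), $\mathbb EM_j\le\sqrt{\kappa^*u_{j+1}}$.

Put $U_j=(M_j-\mathbb EM_j)_+^2$. Gaussian concentration gives $\mathbb P(U_j>t)\le e^{-t/(2B)}$. Since $M_j^2\le(1+\nu)^2\kappa^*u_j+2U_j/\nu$ and $\kappa^*\ge1$,
$$\mathbb E\big(M_j^2-(1+4\nu)\kappa^*u_j\big)_+\le\mathbb E\Big(\frac{2U_j}\nu-\nu u_j\Big)_+\le\frac{4B}\nu\exp\Big(-\frac{\nu^2u_j}{4B}\Big).$$
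The sum over $j$ is at most $C$. □

We next check that rounding $p$ is harmless. We have $\kappa^*\le BN\le B\varepsilon^2n$. By (3), on $\Omega$ the target $c\hat\kappa$ is at most $C\varepsilon^2n$, and so is reached by some $\kappa_p$.

If $\hat p=\hat p(c)>1$, minimality gives $n-\hat p+1\ge1/(C\varepsilon^2)$. Hence
$$\frac{\kappa_{\hat p}}{\kappa_{\hat p-1}}\le\frac{n-\hat p+1}{n-\hat p}\le1+C\varepsilon^2 .$$
If $\hat p=1$, then $\kappa_{\hat p}=2+1/(n-1)$. In both cases, on $\Omega$,
$$(1-C\varepsilon)\,c\kappa^*\le\kappa_{\hat p(c)}\le(1+C\varepsilon)(2\vee c\kappa^*).\tag{15}$$

Finally, by (10), $n$ times the loss of either estimator is at most $Cn^2$. The event $\Omega^c$ therefore contributes at most $Cn^{-3}$ to its expectation.

#### 7.6.2 Proof of Theorem 5.1

Given Lemma 7.2, the argument follows Birgé and Massart (2001). Work on $\Omega$. For either choice of $p$ and every $m'$,
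$$\kappa_p\hat V_{m'}\ge(1+\eta/2)\kappa^*V_{m'}\ge(1+\zeta)^2\kappa^*V_{m'}.\tag{16}$$

Fix $m$, and let $\chi$ be the norm of the projection of $Z$ on $E_{\hat m}+E_m$. Under (Bas), $\chi^2\le\|Z_{\hat m}\|^2+\|Z_m\|^2$. Under (Sum), $\chi^2\le\|\Pi_{m''}Z\|^2$ for a model $m''$ with
$$V_{m''}\le V_{\hat m}+BD_m\le V_{\hat m}+(B/a)V_m .$$
In both cases,
$$\chi^2\le(1+\zeta)\kappa^*V_{\hat m}+C\kappa^*(V_m+d)+2\Delta(Z).\tag{17}$$

Let $\hat v=\Pi_{\hat m}Y$ and $v=\Pi_m\theta$. Since Lpo attains $F(Z,1,\kappa_p\hat V)$,
$$\|\hat v-\theta\|^2+\kappa_p\hat V_{\hat m}\le\|v-\theta\|^2+\kappa_p\hat V_m+2\langle Z,\hat v-v\rangle .$$
The last term satisfies
$$2\langle Z,\hat v-v\rangle\le(1+\zeta)\chi^2+\frac{(1+\zeta/2)\|\hat v-\theta\|^2+(1+2/\zeta)\|v-\theta\|^2}{1+\zeta}.$$
By (16) and (17), the penalty of $\hat m$ absorbs the term in $V_{\hat m}$. Therefore
$$\|\hat v-\theta\|^2\le C\big\{\|v-\theta\|^2+\kappa_p(V_m+d)+\Delta(Z)\big\}.$$
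Add $n\|s-s_*\|^2$, take expectations and apply Lemma 7.2. For the data-driven choice, (15) gives $\kappa_p\le3\kappa^*$ on $\Omega$. □

#### 7.6.3 Proof of Theorem 5.2

The proof rests on a deterministic inequality.

**Lemma 7.3.** *Assume (Bas), and let $y=\theta+z$. Let $\hat\alpha$ minimize*
$$\Big\|y-\sum_m\alpha_my_m\Big\|^2+2\sum_m\alpha_m\pi_m$$
*over the probability vectors, and put $\hat\theta=\sum_m\hat\alpha_my_m$. Then, for every $m$,*
$$\|\hat\theta-\theta\|\le\Big(\|\theta-\theta_m\|^2+\pi_m+\max_{m'}\{\|z_{m'}\|^2-\pi_{m'}\}\Big)^{1/2}+\|z_m\| .$$

*Proof.* We have $\hat\theta_\lambda=w_\lambda y_\lambda$, where $w_\lambda=\sum_{m'\ni\lambda}\hat\alpha_{m'}\in[0,1]$. Put $\bar\pi=\sum_{m'}\hat\alpha_{m'}\pi_{m'}$.

The derivative of the criterion towards the vertex $m$ is nonnegative, which means that $\langle y-\hat\theta,y_m-\hat\theta\rangle\le\pi_m-\bar\pi$. In coordinates,
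$$\sum_{\lambda\in m}(1-w_\lambda)^2y_\lambda^2\le\pi_m-\bar\pi+\sum_{\lambda\notin m}w_\lambda(1-w_\lambda)y_\lambda^2 .$$
Add $\sum_{\lambda\notin m}(w_\lambda y_\lambda-\theta_\lambda)^2$ to both sides, and use the identity
$$(w_\lambda y_\lambda-\theta_\lambda)^2+w_\lambda(1-w_\lambda)y_\lambda^2=w_\lambda z_\lambda^2+(1-w_\lambda)\theta_\lambda^2 .$$
This gives
$$\|\hat\theta-\theta-z_m\|^2\le\|\theta-\theta_m\|^2+\pi_m+\sum_\lambda w_\lambda z_\lambda^2-\bar\pi .$$
The last two terms together equal $\sum_{m'}\hat\alpha_{m'}(\|z_{m'}\|^2-\pi_{m'})$. The triangle inequality concludes the proof. □

Up to an additive constant, $n$ times the criterion defining $\tilde s_p$ is the criterion of Lemma 7.3, with $y=Y$ and $\pi_m=\kappa_p\hat V_m/2$. On $\Omega$, (15) with $c=2+2\eta$ gives
$$(1+\zeta)\kappa^*V_m\le\pi_m\le(1+2\eta)\kappa^*V_m .$$
The maximum in the lemma is thus at most $\Delta(Z)+(1+\zeta)\kappa^*d$. After adding the component $s-s_*$, which is orthogonal to $S_*$, we obtain
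$$\sqrt n\,\|\tilde s_p-s\|\le\Big(n\|s-s_m\|^2+(1+2\eta)\kappa^*(V_m+d)+\Delta(Z)+Cn^2\mathbf 1_{\Omega^c}\Big)^{1/2}+\|Z_m\| .$$
The theorem follows from Minkowski's inequality, Lemma 7.2 and $\mathbb E\|Z_m\|^2=V_m$. □
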